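\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\tb}{\mathrm{TB}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Discrete Richman-bidding Scoring Games\\ with Arbitrary Finite Subtraction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bidding Cumulative Subtraction (BCS), two players share $\tb$ dollars and a tie-breaking marker, and bid for the right to collect pebbles from a heap. Larsson, Patel and Rai showed that the game with subtraction set $\{1\}$ has a unique equilibrium value and that its outcomes eventually have period~2. They asked whether periodicity holds for every finite subtraction set. We prove that it does, when all affordable integer bids are allowed. For every finite set $S$, with largest element $g$, and every total budget, each position has a value in pure strategies, and the least eventual period of the outcomes is exactly $2g$. Periodicity begins by heap size $O(g\,\tb^2+g^2)$, and neither term can be improved in general. For fixed $S$ and growing $\tb$, the starting point is asymptotic to $g$ times the duration of a classical chip-firing process with $\tb+1$ disks. We give a closed formula for the eventual outcomes if $g-1\in S$ or $S=\{1\}$. The latter case settles a conjecture of the same authors, after a parity correction for odd budgets.
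\end{abstract}

\section{Introduction}\label{sec:intro}

You and an opponent face a heap of four pebbles. A move collects two or three of them, and every move is sold at auction. You own the only dollar in the game, and also a marker that wins one tied auction and then changes hands. If you are greedy and take three pebbles, the game is over. You do better by making a sacrifice: win the first auction with the marker, take two pebbles, and then spend your dollar on the other two. From a heap of seven you can finish six pebbles ahead. But from $13,19,25,\ldots$ pebbles, your best margin is always five. Why does the margin settle down, and how large must the heap be before it does? We answer these questions for every finite set of moves and every amount of money.

The ruleset is \emph{Bidding Cumulative Subtraction} (BCS), introduced by Larsson, Patel and Rai \cite{LPR}. Fix a nonempty finite \emph{subtraction set} $S$ of positive integers and an integer \emph{total budget} $\tb\ge0$. A position consists of a heap of $x$ pebbles, budgets $p$ for Left (she) and $q=\tb-p$ for Right (he), and the owner of the marker. In each round the players simultaneously bid nonnegative integers within their budgets; throughout the paper, all such bids are allowed. The higher bidder pays that bid to the opponent and collects $s\in S$ pebbles, with $s\le x$. If the bids are equal, the owner of the marker must win the auction, and hands over the marker together with the bid. Play stops when $x<\min S$. The score is Left's collection minus Right's. Left maximizes it and Right minimizes it.

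We write $g=\max S$. A move of size $g$ is \emph{greedy}, and a smaller move is a \emph{sacrifice}. The game with $S=\{1\}$ is \emph{unitary}.

\subsection{Related Work}

Richman auctions for combinatorial games were developed by Lazarus et al.\ \cite{LLPU}. Develin and Payne \cite{DP} treated integer bids in win--loss games, and obtained a recursion for threshold budgets. Their marker may be withheld in a tie, so it is never a burden. The marker of BCS cannot be withheld, and the existence of pure optimal strategies is known to depend on the tie rule \cite{AAH}. More recent work on discrete bidding concerns normal play \cite{KLRU} and mean-payoff and energy objectives \cite{AS}; see also the survey \cite{KL}.

If $\tb=0$, the players alternate. Cohensius et al.\ \cite{CLMW} showed that the outcomes then have eventual period $2g$, with greedy play optimal from heap size $2g^2$. Two of their ideas recur here: comparison with greedy play, and postponement of a sacrifice.

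For arbitrary $\tb$, the closest results are those of \cite{LPR}, whose arXiv numbering we follow. They concern unitary games, for which they give a unique equilibrium value (Theorem~13), eventual period~2 (Theorem~25), and convergence by heap size $O(\tb^2)$ (Theorem~28). That paper conjectures a formula for the limit (Conjecture~29). It also asks whether the convergence bound is tight, and whether periodicity holds for every finite $S$. We know of no subsequent answer to these questions.

We will meet the process of repeatedly splitting piles of disks on a line, which was analyzed by Anderson et al.\ \cite{ALSSTW}. The process and its final configuration are theirs. We include short proofs of the facts that we need about it.

\subsection{Our Contribution}

We extend the three theorems of \cite{LPR} from $S=\{1\}$ to every finite $S$, and we add matching lower bounds.

In Section~\ref{sec:equil}, we prove that every position has a unique equilibrium value (Theorem~\ref{thm:equil}). The main tool is a comparison with a race, in which each player needs a given number of moves.

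In Section~\ref{sec:period}, we prove our main result (Theorem~\ref{thm:main}). The least eventual period is $2g$, and the heap size $\xi$ at which periodicity begins satisfies
\[
g(\kappa-1)<\xi\le g(\kappa+2g+3\tb+4).
\]
Here $\kappa$ is the number of rounds that the process of \cite{ALSSTW} takes on $\tb+1$ disks, and $\tb^2/12\le\kappa\le\ce{\tb/2}^2$. For $S=\{g-1,g\}$ we also have $\xi>2g(g-3)$, whatever the budget. We determine the eventual outcomes up to an error depending only on the gap between the two largest moves (Theorem~\ref{thm:limit}). The error vanishes if that gap is~1, and for unitary games, where moreover $\xi=\kappa$.

\section{Equilibrium properties}\label{sec:equil}

Let us first show that there are outcomes to speak of.

\begin{thm}[Equilibrium]\label{thm:equil}
Consider any finite $S$ and any $\tb$. For each position there is an integer $v$ such that Left has a pure strategy securing at least $v$, and Right has a pure strategy securing at most $v$. Denote this value by $\widehat\nu_p(x)$ if Left has the marker, and by $\nu_p(x)$ otherwise. Then
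\[
\nu_0(x)\le\widehat\nu_0(x)\le\nu_1(x)\le\widehat\nu_1(x)\le\cdots\le\nu_{\tb}(x)\le\widehat\nu_{\tb}(x).
\]
\end{thm}

These inequalities are property $\U$ of \cite[Definition~2]{LPR}. They do not follow merely from the fact that moves are profitable: if a game consists of two forced moves, worth 1 and then 2, and $\tb=0$, then the marker is a liability.

Put $o_p(x)=\widehat\nu_p(x)$. The \emph{outcome} of $x$ is the vector $o(x)=(o_{\tb}(x),\ldots,o_0(x))$. It records all values, since $\nu_p(x)=-\widehat\nu_q(x)$ by symmetry.

\subsection{Thresholds}

Left's \emph{wealth} is $k=2p+1$ if she has the marker, and $k=2p$ otherwise. Set $N=2\tb+2$, so that Right's wealth is $N-1-k$. For $a,b\in\{0,\ldots,N\}$, let
\[
f(a,b)=\ce{a/2}+\fl{b/2}.
\]
This is the averaging rule of \cite[Theorem~3.7]{DP}, in units of wealth. It is nondecreasing in both arguments, and satisfies $f(a,a)=a$ and $f(N-b,N-a)=N-f(a,b)$.

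The next definition is purely formal. We will prove that $\theta(x,c)$ is the wealth that Left needs to secure a score of at least $c$.

\begin{defi}[Thresholds]\label{def:theta}
Let $x\ge0$ and $c$ be integers. If $x<\min S$, put $\theta(x,c)=0$ for $c\le0$, and $\theta(x,c)=N$ for $c\ge1$. Otherwise put $\theta(x,c)=f(a,b)$, where
\[
a=\min_{s\in S,\,s\le x}\theta(x-s,c-s),\qquad b=\max_{s\in S,\,s\le x}\theta(x-s,c+s).
\]
\end{defi}

Induction on $x$ shows that $\theta(x,c)$ is nondecreasing in $c$, that it is $0$ for $c\le-x$ and $N$ for $c>x$, and that
\begin{equation}\label{eq:sym}
\theta(x,c)+\theta(x,1-c)=N.
\end{equation}
In particular $a\le\theta(x,c)\le b$, and $\theta(x,c)\le N/2$ for $c\le0$.

It helps to give each player a coordinate of their own. Let
\[
P=x+c,\qquad Q=x-c+1,\qquad \theta[P,Q]=\theta(x,c),
\]
and write $a[P,Q]$ and $b[P,Q]$ for the numbers in Definition~\ref{def:theta}. A Left move $s$ lowers $P$ by $2s$ and fixes $Q$. A Right move $s$ lowers $Q$ by $2s$ and fixes $P$. We have $P+Q=2x+1$, and $\theta[P,Q]=0$ if $P\le0$. Equation \eqref{eq:sym} becomes $\theta[P,Q]+\theta[Q,P]=N$.

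\begin{defi}[Indices and Residues]
Write
\[
P=2g(I-1)+\bar P,\qquad Q=2g(J-1)+\bar Q,\qquad 1\le\bar P,\bar Q\le2g.
\]
The pair $[P,Q]$ has \emph{indices} $(I,J)$, \emph{residues} $(\bar P,\bar Q)$ and \emph{level} $n=\fl{x/g}$. It is \emph{close} if $\bar P+\bar Q<2g$. A close pair \emph{favors} Left if $\bar P<\bar Q$, and it favors Right if $\bar Q<\bar P$.
\end{defi}

The residues have opposite parities, so a close pair favors exactly one player. From $P+Q=2x+1$ we get
\begin{equation}\label{eq:level}
n=I+J-2\ \text{ if the pair is close},\qquad n=I+J-1\ \text{ otherwise}.
\end{equation}
A greedy move lowers the mover's index by one and preserves both residues.

\subsection{A Race}

Think of a game where Left must win $i$ auctions before Right wins $j$. For integers $i,j$ with $i+j=1$, put $\rho(i,j)=0$ if $i\le0$, and $\rho(i,j)=N$ otherwise. For $i+j\ge2$, put
\[
\rho(i,j)=f\bigl(\rho(i-1,j),\rho(i,j-1)\bigr).
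\]
The entries with $i+j=t+1$ form \emph{diagonal} $t$. By induction, $\rho(i,j)=0$ for $i\le0$, and $\rho(i,j)+\rho(j,i)=N$. Thus $\rho(i,j)=N$ for $j\le0$, and $\rho(i,i)=N/2$.

\begin{lemma}[Race Monotonicity]\label{lem:race}
If $i+j\ge2$, then $\rho(i-1,j)\le\rho(i,j)\le\rho(i,j-1)$. If $\rho(i,j)$ is odd, both inequalities are strict.
\end{lemma}

\begin{proof}
Use induction on $i+j$, with $a=\rho(i-1,j)$ and $b=\rho(i,j-1)$. If $i+j=2$, then $a\le b$ and both are even. Otherwise $a\le\rho(i-1,j-1)\le b$ by induction, and the first inequality is strict if $a$ is odd. So $a\le b$, with $a<b$ if $a$ is odd. In particular $a\le f(a,b)\le b$.

If $f(a,b)=a$ is odd, then $\fl{b/2}=\fl{a/2}$, which forces $a=b$. If $f(a,b)=b$ is odd, then $\ce{a/2}=\ce{b/2}$, which again forces $a=b$. In both cases $a=b$ is odd, a contradiction.
\end{proof}

The next lemma places every BCS threshold between two adjacent entries of this table.

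\begin{lemma}[Race Bounds]\label{lem:bounds}
Let $[P,Q]$ have indices $(I,J)$.
\begin{itemize}
\item[(i)] If it is not close, then $\theta[P,Q]=\rho(I,J)$.
\item[(ii)] If it favors Right, then $\rho(I,J)\le\theta[P,Q]\le\rho(I,J-1)$.
\item[(iii)] If it favors Left, then $\rho(I-1,J)\le\theta[P,Q]\le\rho(I,J)$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove the upper bounds. Let $\|P\|$ be the distance from $P$ to the nearest multiple of $2g$, and set
\[
J^*=\left\lceil\frac{Q-\|P\|}{2g}\right\rceil .
\]
Since $\|P\|=\min\{\bar P,2g-\bar P\}$ and $\bar Q$ have opposite parities, $J^*=J-1$ if the pair favors Right, and $J^*=J$ otherwise. By \eqref{eq:level}, $I+J^*\ge n+1$. We prove $\theta[P,Q]\le\rho(I,J^*)$ by induction on $x$.

Suppose $x<g$. The claim is trivial if $P\le0$ or $J^*\le0$. Otherwise $P,Q\ge1$ and $P+Q<2g$, so $I=J=J^*=1$ and the pair favors Left. Then $c\le0$, and $\theta(x,c)\le N/2=\rho(1,1)$.

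Suppose $x\ge g$. A greedy Left move lowers $I$ by one and fixes $J^*$, so $a\le\rho(I-1,J^*)$. Any Right move fixes $I$ and lowers $J^*$ by at most one, so $b\le\rho(I,J^*-1)$. Apply $f$.
\end{proof}

\subsection{Property $\U$ for Arbitrary Subtraction Sets}

The compulsory use of the marker can spoil the averaging rule only when $a$ and $b$ are the same odd number. We show that this never happens.

\begin{lemma}[No Marker Zugzwang]\label{lem:zug}
In Definition~\ref{def:theta}, if $a=b$, then $a$ is even.
\end{lemma}

\begin{proof}
Moves larger than $x$ play no role, so we may delete them from $S$ and assume $x\ge g$. We have $a\le\theta[P-2g,Q]$ and $b\ge\theta[P,Q-2g]$, and these two pairs have the same residues as $[P,Q]$. Lemmas~\ref{lem:race} and~\ref{lem:bounds} give
\[
\begin{array}{ll}
a\le\rho(I-1,J)\le\rho(I,J)\le\rho(I,J-1)\le b&\text{if the pair is not close},\\[2pt]
a\le\rho(I-1,J-1)\le\rho(I,J-1)\le b&\text{if it favors Right},\\[2pt]
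a\le\rho(I-1,J)\le\rho(I-1,J-1)\le b&\text{if it favors Left}.
\end{array}
\]
If $a=b$ were odd, each line would contradict the strictness in Lemma~\ref{lem:race}.
\end{proof}

\begin{lemma}[One Auction]\label{lem:auction}
Let $0\le a\le b\le N$, with $a$ even if $a=b$. If Left's wealth $k$ is at least $f(a,b)$, she has a bid which leaves her wealth at least $a$ if she wins the auction, and at least $b$ if she loses. If $k<f(a,b)$, Right has a bid which leaves her wealth below $a$ if she wins, and below $b$ if she loses.
\end{lemma}

\begin{proof}
Put $\alpha=\ce{a/2}$ and $\beta=\fl{b/2}$. The hypothesis gives $\alpha\le\beta$. If $k\ge\alpha+\beta$, then $p\ge\alpha$, and Left bids $p-\alpha$. If she wins, her wealth is at least $2\alpha\ge a$.

Suppose that she loses. If she had the marker, she keeps it and receives at least $p-\alpha+1$ dollars. If she did not, she receives either $p-\alpha$ dollars and the marker, or more dollars. So she ends with at least $k-\alpha\ge\beta$ dollars and the marker, or with at least $\beta+1$ dollars. Her wealth is at least $2\beta+1\ge b$.

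If $k<f(a,b)$, then Right's wealth is at least $N-f(a,b)=f(N-b,N-a)$. Apply the first part to him, with the numbers $N-b\le N-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equil}]
We claim that Left can secure at least $c$ if $k\ge\theta(x,c)$, and that otherwise Right can secure at most $c-1$. This is clear for terminal heaps. For other heaps, Lemma~\ref{lem:zug} allows us to use Lemma~\ref{lem:auction}. The player in question makes the bid given there and, on winning the auction, chooses a move attaining $a$ (for Left) or $b$ (for Right). The claim follows by induction on $x$. Hence the value is
\begin{equation}\label{eq:value}
\max\{c:\theta(x,c)\le k\},
\end{equation}
which is nondecreasing in $k$.
\end{proof}

By \eqref{eq:value}, $\theta(x,c)$ counts the wealths whose value is less than $c$. So $o(x)$ and $\theta(x,\cdot)$ determine each other, and we may study periodicity through the thresholds.

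\section{Periodicity of Bidding Cumulative Subtraction}\label{sec:period}

The \emph{convergence point} $\xi=\xi(S,\tb)$ is the least $x_0\ge0$ such that $o(x+2g)=o(x)$ for all $x\ge x_0$. To describe it, we need a process that involves no players.

\begin{defi}[Splitting Piles \cite{ALSSTW}]\label{def:disks}
Place $\tb+1$ disks at site $0$ of $\Z$. In each round, simultaneously for all sites, a pile of $m$ disks sends $\fl{m/2}$ disks to each neighboring site and keeps the remainder. Let $\kappa$ be the number of rounds needed until no pile has more than one disk.
\end{defi}

Let $d$ be the difference between the two largest elements of $S$, with $d=g$ if $S=\{g\}$. Put
\[
K=\fl{(g-1)/d},\qquad H=\ce{\tb/2},\qquad n_0=\max\{\kappa,\,2K+H\}.
\]
For $0\le p\le\tb$, let $y_p$ be $p-\tb/2$, rounded away from zero. As before, $\|z\|$ is the distance from $z$ to the nearest multiple of $2g$. Our aim is the following two theorems.

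\begin{thm}[Period and Convergence]\label{thm:main}
For every finite $S$ and every $\tb$, the outcomes are eventually periodic, and the least eventual period is $2g$. Moreover,
\begin{equation}\label{eq:main}
g(\kappa-1)<\xi\le g\bigl(\kappa+\min\{4K,2g\}+3\tb+4\bigr),
\end{equation}
where $\tb^2/12\le\kappa\le H^2$. If $|S|=2$, then also $\xi>2g(K-2)$.
\end{thm}

\begin{thm}[Eventual Outcomes]\label{thm:limit}
For every finite $S$, every $\tb$, all $0\le p\le\tb$ and all $x\ge gn_0$,
\[
\Bigl|\,o_p(x)-\bigl(gy_p+\|x-gy_p\|\bigr)\Bigr|\le2(d-1).
\]
In particular, $o_p(x)=gy_p+\|x-gy_p\|$ for these $x$ if $g-1\in S$ or $S=\{1\}$.
\end{thm}

\begin{exa}
The game of the introduction has $S=\{2,3\}$ and $\tb=1$. Its first outcomes are as follows.
\[
\begin{array}{c|rrrrrrrrrrrrrrr}
x&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\\hline
o_1(x)&0&0&2&3&4&5&6&6&4&3&4&5&6&5&4\\
o_0(x)&0&0&-2&-3&-3&-1&0&-1&-2&-3&-2&-1&0&-1&-2
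\end{array}
\]
Theorem~\ref{thm:limit} gives $o_1(x)=3+\|x-3\|$ and $o_0(x)=-3+\|x+3\|$ for $x\ge15$. The table shows that these formulas already hold from $x=8$, and that $\xi=8$.
\end{exa}

We first determine when the race table stabilizes. Then we show that sacrifices are unnecessary on large heaps. Finally, we show that greedy play acts as a sorting procedure, which soon comes to rest.

\subsection{Unitary Games and a Pile of Disks}

Let $Y=\{y_0,\ldots,y_{\tb}\}$. This is $\{-H,\ldots,H\}$, with $0$ removed if $\tb$ is odd. Write $C(z)=|\{y\in Y:y\le z\}|$ and
\[
\sigma(z)=C(z-1)+C(z).
\]
The function $\sigma$ is nondecreasing, it is $0$ for $z<-H$ and $N$ for $z>H$, and $\sigma(z)+\sigma(-z)=N$. Also $\sigma(1)>\sigma(0)=N/2$.

\begin{lemma}[Disks and Races]\label{lem:disks}
\leavevmode
\begin{itemize}
\item[(i)] We have $\rho(i,j)\le\sigma(i-j)$ for $i\le j$, and $\rho(i,j)\ge\sigma(i-j)$ for $i\ge j$.
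\item[(ii)] The equality $\rho(i,j)=\sigma(i-j)$ holds throughout diagonal $t$ if and only if $t\ge\kappa$.
\item[(iii)] We have $\tb^2/12\le\kappa\le H^2$.
\end{itemize}
\end{lemma}

\begin{proof}
After $t$ rounds, let $m_t(z)$ be the number of disks at $z$, let $C_t(z)$ be the number at sites up to and including $z$, and put $R_t(z)=C_t(z-1)+C_t(z)$. Then
\[
C_{t+1}(z)=C_t(z)-\fl{m_t(z)/2}+\fl{m_t(z+1)/2},
\]
and therefore
\begin{align*}
R_{t+1}(z)&=\bigl(C_t(z-1)-\fl{m_t(z-1)/2}\bigr)+\bigl(C_t(z)+\fl{m_t(z+1)/2}\bigr)\\
&=f\bigl(R_t(z-1),R_t(z+1)\bigr).
\end{align*}
Comparing initial values, we obtain
\begin{equation}\label{eq:disks}
\rho(i,j)=R_{i+j-1}(i-j).
\end{equation}
The same calculation, for the motionless configuration with one disk at each site of $Y$, gives $\sigma(z)=f(\sigma(z-1),\sigma(z+1))$.

By induction on $t$, a site $z\not\equiv t\pmod2$ holds at most one disk at time $t$. At such a site, $C_t(z-1)=\fl{R_t(z)/2}$ and $C_t(z)=\ce{R_t(z)/2}$. Hence diagonal $t$ determines the whole configuration at time $t$.

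Next, for $i\le j$,
\begin{equation}\label{eq:mono}
\rho(i,j)\le\min\{\rho(i+1,j+1),\,\sigma(i-j)\}.
\end{equation}
This is immediate if $i=j$ or $i\le0$, and otherwise it follows by induction on $i+j$ from the recursions. With symmetry, it proves (i).

Let $W_t$ be the sum of the entries with $i<j$ on diagonal $t$. By \eqref{eq:mono}, $W_t+W_{t+1}$ is nondecreasing in $t$ and is at most $\sum_{z<0}\sigma(z)=1+3+\cdots+(2H-1)=H^2$. So $W_{t+2}=W_t$ for some $t\le H^2$. By \eqref{eq:mono} and symmetry, diagonals $t$ and $t+2$ then agree, and so do the configurations at these times. But sending one disk in each direction from a site raises the sum of the squared positions by~2. Thus no disk moves after time $t$, and $\kappa\le H^2$.

The final configuration is a symmetric set of $\tb+1$ distinct sites. By (i) and \eqref{eq:disks}, it has no disk to the left of $-H$. It must therefore be $Y$. This proves (ii), since diagonal $t$ determines the configuration.

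Finally, the sum of the squared positions grows from $0$ to $H(H+1)(2H+1)/3$, by at most $2H$ per round. Hence $\kappa\ge H^2/3\ge\tb^2/12$.
\end{proof}

If $x=gn$, then $\bar P+\bar Q=2g+1$ for every $c$, so no pair is close. By Lemma~\ref{lem:bounds}, the thresholds $\theta(gn,c)$ run through diagonal $n$, and
\begin{equation}\label{eq:multiples}
\theta(gn,c)=\rho(I,n+1-I),\qquad I=\ce{(gn+c)/(2g)}.
\end{equation}
For $g=1$ this covers every heap, and we get the following.

\begin{cor}[Unitary Games]\label{cor:unitary}
If $S=\{1\}$, then $\xi=\kappa$. For all $x\ge\kappa$, the value $o_p(x)$ is the element of $\{y_p,y_p+1\}$ that has the parity of $x$.
\end{cor}

\begin{proof}
The first claim follows from \eqref{eq:multiples} and Lemma~\ref{lem:disks}(ii). For $x\ge\kappa$, the threshold $\theta(x,c)$ is $\sigma(c-1)$ if $c\equiv x\pmod 2$, and $\sigma(c)$ otherwise. Now apply \eqref{eq:value}, using $\sigma(y_p)=2p+1<\sigma(y_p+1)$.
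\end{proof}

For even $\tb$, this is the formula proposed in \cite[Conjecture~29]{LPR}. For odd $\tb$, the function $\beta$ printed there does not depend on the parity of the heap, whereas the outcome does. Corollary~\ref{cor:unitary} supplies the correction. It agrees with their table for $\tb=9$, and it obeys their automaton rule $o_p(x+1)=1-o_q(x)$.

\subsection{The Game Values of Large Heaps}

Being favored is of no use if the opponent can plan moves that end just at the target.

\begin{lemma}[Fixed Plan]\label{lem:plan}
Let $i\ge0$, $j\ge1$ and $s_1,\ldots,s_i\in S$. If
\[
0\le2(s_1+\cdots+s_i)-P<Q-2g(j-1),
\]
then $\theta[P,Q]\le\rho(i,j)$.
\end{lemma}

\begin{proof}
Use induction on $i+j$. If $i=0$, then $P\le0$ and $\theta[P,Q]=0$. Otherwise $2x+1=P+Q>2s_1$, so $s_1$ is a legal move, and $a\le\theta[P-2s_1,Q]\le\rho(i-1,j)$. If $j=1$, then $b\le N=\rho(i,0)$. If $j\ge2$, then after any Right move the hypothesis holds with $j-1$ in place of $j$, so $b\le\rho(i,j-1)$. Apply $f$.
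\end{proof}

From now on, $h=I-J$ denotes the difference of the indices.

\begin{lemma}[Large Heaps]\label{lem:large}
If $[P,Q]$ has level $n\ge n_0$, then $\sigma(h-1)\le\theta[P,Q]\le\sigma(h+1)$. Moreover:
\begin{itemize}
\item[(i)] If $\theta[P,Q]>\sigma(h)$, then the pair favors Right, $\bar Q\le2d-2$, and $-H-1\le h\le H$.
\item[(ii)] If $\theta[P,Q]<\sigma(h)$, then the pair favors Left and $\bar P\le2d-2$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:level}, every race entry in Lemma~\ref{lem:bounds} lies on diagonal $n$ or $n+1$. Since $n\ge\kappa$, we may replace each $\rho(i,j)$ there by $\sigma(i-j)$. This gives the first claim, and shows that in (i) the pair favors Right. In that case $\sigma(h)<\sigma(h+1)$, so $-H-1\le h\le H$. Since $I+J=n+2\ge2K+H+2$, both indices exceed $K$.

Suppose that $\bar Q\ge2d-1$. Let $u\ge0$ be the largest integer with $\bar P+2ud\le2g$. Then $u\le K$; in particular $u=0$ if $S=\{g\}$. The number $2g-\bar P-2ud$ lies between $0$ and $2d-1$, and its parity differs from that of $\bar Q$. Hence
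\[
0\le2g-\bar P-2ud<\bar Q.
\]
Apply Lemma~\ref{lem:plan} with $j=J$ to the plan consisting of $u$ moves $g-d$ and $I-u$ moves $g$. It gives $\theta[P,Q]\le\rho(I,J)=\sigma(h)$, a contradiction. This proves (i), and (ii) is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $x\ge gn_0$ and regard $h$ as a function $h(c)$, which is nondecreasing. We claim that
\begin{equation}\label{eq:shift}
\sigma\bigl(h(c-2d+2)\bigr)\le\theta(x,c)\le\sigma\bigl(h(c+2d-2)\bigr).
\end{equation}
The upper bound is clear if $\theta(x,c)\le\sigma(h(c))$. Otherwise $\bar Q\le2d-2$, so raising $c$ by $2d-2$ lowers $J$. Then $h(c+2d-2)\ge h(c)+1$, and Lemma~\ref{lem:large} gives the bound. The lower bound is symmetric.

Put $z=x-gy_p$ and $c=gy_p+\gamma$. Then
\[
h(c)-y_p=\left\lceil\frac{z+\gamma}{2g}\right\rceil-\left\lceil\frac{z-\gamma+1}{2g}\right\rceil.
\]
This is nonpositive for $\gamma\le0$. For $\gamma\ge1$, it counts the multiples of $2g$ at distance at most $\gamma-1$ from $z$. So $h(c)\le y_p$ if and only if $c\le w$, where $w=gy_p+\|z\|$. By \eqref{eq:shift},
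\[
\theta(x,w-2d+2)\le\sigma(y_p)=2p+1<\sigma(y_p+1)\le\theta(x,w+2d-1).
\]
Now apply \eqref{eq:value}.
\end{proof}

\subsection{Greedy Play}

When $d\ge2$, Theorem~\ref{thm:limit} leaves room for the outcomes to fluctuate. To rule this out we postpone sacrifices. The difficulty is that the two players might keep answering one sacrifice with another. The next lemma prevents this: on a large heap, a favored player gains nothing by sacrificing.

Let $E=\{g-s:s\in S,\ s<g\}$, and note that every $e\in E$ satisfies $d\le e<g$. We call $[P,Q]$ a \emph{Left inversion} if $\theta[P,Q]>\theta[P+2e,Q]$ for some $e\in E$. It is a \emph{Right inversion} if $\theta[P,Q]<\theta[P,Q+2e]$ for some $e\in E$. Thus, for $x\ge g$, the greedy move attains $a[P,Q]$ unless $[P-2g,Q]$ is a Left inversion. Likewise, it attains $b[P,Q]$ unless $[P,Q-2g]$ is a Right inversion.

\begin{lemma}[Inversions]\label{lem:inv}
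A Left inversion of level at least $n_0$ favors Right and satisfies $-H-1\le h\le H$. A Right inversion of level at least $n_0$ favors Left.
\end{lemma}

\begin{proof}
Let $e\in E$. If $\bar P+2e\le2g$, then $[P+2e,Q]$ has indices $(I,J)$ and first residue greater than $2d$. Otherwise it has indices $(I+1,J)$. In both cases Lemma~\ref{lem:large} gives $\theta[P+2e,Q]\ge\sigma(h)$. So a Left inversion has $\theta[P,Q]>\sigma(h)$, and Lemma~\ref{lem:large}(i) applies. The statement for Right is symmetric.
\end{proof}

Put $n_1=n_0+2K+2H+2$.

\begin{lemma}[Greedy Play]\label{lem:greedy}
There are no inversions of level at least $n_1$. Consequently, every pair of level greater than $n_1$ satisfies
\[
\theta[P,Q]=f\bigl(\theta[P-2g,Q],\,\theta[P,Q-2g]\bigr).
\]
\end{lemma}

\begin{proof}
By symmetry we consider only Left inversions. Suppose that $\theta[P,Q]>\theta[P+2e,Q]$, where $e\in E$ and $[P,Q]$ has level $n>n_0$. By Lemma~\ref{lem:inv}, $[P,Q]$ favors Right. We construct a Left inversion of level $n-1$. Since $f$ is monotone, one of the following cases occurs.

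\medskip\noindent\textbf{Case 1.} $b[P,Q]>b[P+2e,Q]$. The pair $[P,Q-2g]$ has level $n-1\ge n_0$ and favors Right, so it is not a Right inversion. Therefore
\[
\theta[P,Q-2g]=b[P,Q]>b[P+2e,Q]\ge\theta[P+2e,Q-2g].
\]
Hence $[P,Q-2g]$ is a Left inversion. In passing to it, $h$ rises by one and $\bar P$ is unchanged.

\medskip\noindent\textbf{Case 2.} $a[P,Q]>a[P+2e,Q]$. Let $s\in S$ attain $a[P+2e,Q]$. Since $g-e$ is a legal move,
\[
\theta[P+2e-2g,Q]\ge a[P,Q]>\theta[P+2e-2s,Q].
\]
Thus $s<g$, and $[P+2e-2g,Q]$ is a Left inversion, witnessed by $g-s\in E$. Its level is at least $n-1\ge n_0$, so it favors Right. Then $[P+2e,Q]$ favors Right as well, since it has the same residues.

If $\bar P+2e>2g$, the pair $[P+2e,Q]$ has indices $(I+1,J)$, and Lemma~\ref{lem:large} gives
\[
\theta[P+2e,Q]\ge\sigma(h+1)\ge\theta[P,Q],
\]
contrary to assumption. So $\bar P+2e\le2g$. The new inversion therefore has indices $(I-1,J)$, and it has level $n-1$ by \eqref{eq:level}. In passing to it, $h$ falls by one and $\bar P$ rises by $2e\ge2d$.

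\medskip
Repeat the construction until level $n_0$ is reached, which takes $n-n_0$ steps. Since $1\le\bar P\le2g$ throughout, Case~2 occurs at most $K$ times. Since $-H-1\le h\le H$ throughout, Case~1 occurs at most $K+2H+1$ times. Hence $n\le n_0+2K+2H+1<n_1$.
\end{proof}

\subsection{A Sorting Automaton and the Convergence Bounds}

Once play is greedy, the residues no longer interact. For each choice of residues, the remaining dynamics turn out to be odd--even transposition sort (see \cite[Section~5.3.4]{Knuth}). We recall the standard bound on its running time.

\begin{lemma}[Sorting]\label{lem:sort}
Place at most one token on each of the sites $1,\ldots,L$. In alternate rounds, consider the pairs $\{z,z+1\}$ of these sites with $z$ even, and those with $z$ odd, starting with either parity. In each pair considered, a token moves to the left site if that site is empty. After $L$ rounds the tokens occupy the leftmost sites.
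\end{lemma}

\begin{proof}
Let there be $u$ tokens. Choose $\lambda\in\{L-u-1,L-u\}$ with the parity of the right sites of the pairs in the first round. We claim that after $t$ rounds, the $i$th token from the left is at a site at most $\max\{i,\lambda+2i-t\}$. This holds for $t=0$. In the induction step, we need only consider a token at site $\lambda+2i-t>i$. That site is the right member of a pair in round $t+1$, and the bound for token $i-1$ (if there is one) shows that the left member is empty. So the token moves. At $t=L$ the bound equals $i$.
\end{proof}

\begin{lemma}[Stabilization]\label{lem:stable}
If $\fl{x/g}\ge n_1+\tb+1$, then $o(x+2g)=o(x)$.
\end{lemma}

\begin{proof}
Replacing $x$ by $x+2g$, with $c$ fixed, preserves $h$ and the residues. For pairs that are not close, $\theta=\sigma(h)$ by Lemma~\ref{lem:large}, and we are done. By symmetry, it remains to treat fixed residues that favor Right.

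For $n\ge n_1$ and $h\equiv n\pmod2$, let $\theta_n(h)$ be the threshold of the pair with these residues, level $n$ and index difference $h$. Lemmas~\ref{lem:large} and~\ref{lem:greedy} give
\[
\sigma(h)\le\theta_n(h)\le\sigma(h+1),
\]
and, for $h\equiv n+1\pmod 2$,
\[
\theta_{n+1}(h)=f\bigl(\theta_n(h-1),\theta_n(h+1)\bigr).
\]

Observe that $\sigma(h+1)-\sigma(h)=|Y\cap\{h,h+1\}|$. For each $h\equiv n\pmod 2$, place $\theta_n(h)-\sigma(h)$ tokens on distinct sites of $Y\cap\{h,h+1\}$, leftmost first. These pairs of sites partition $\Z$. Let $\varepsilon_n(z)\in\{0,1\}$ be the number of tokens at $z$. Then
\begin{equation}\label{eq:tokens}
\fl{\theta_n(h)/2}=C(h-1)+\varepsilon_n(h),\qquad \ce{\theta_n(h)/2}=C(h)+\varepsilon_n(h+1).
\end{equation}
Indeed, if $h\in Y$, then $\sigma(h)=2C(h-1)+1$, so the first token raises the floor and the second raises the ceiling. If $h\notin Y$, then $\sigma(h)=2C(h-1)=2C(h)$, and the only possible token, at $h+1$, raises the ceiling.

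Substituting \eqref{eq:tokens} into the recursion gives, for $h\equiv n+1\pmod2$,
\[
\theta_{n+1}(h)=\sigma(h)+\varepsilon_n(h)+\varepsilon_n(h+1).
\]
Thus $\varepsilon_{n+1}$ arises from $\varepsilon_n$ by pushing the tokens leftmost within each set $Y\cap\{h,h+1\}$, for $h\equiv n+1\pmod 2$. This is one round of Lemma~\ref{lem:sort} on each maximal interval of $Y$. Since $|Y|=\tb+1$, the tokens are at rest for $n\ge n_1+\tb+1$. For these $n$ we have $\theta_{n+2}=\theta_n$.
\end{proof}

One more lemma shows that sacrifices really can delay convergence, however much money there is. For $\tb=0$, the corresponding effect is described in \cite{CLMW}.

\begin{lemma}[Two Actions]\label{lem:two}
If $S=\{g-d,g\}$ with $1\le d<g$, then $\xi>2g(K-2)$ for every $\tb$.
\end{lemma}

\begin{proof}
We may assume $K\ge2$. Put $r=g-Kd\ge1$. For $i,j\ge1$ and $u\ge0$, let
\[
T(i,j,u)=\theta\bigl[\,2g(i-1)+2r+2ud,\ 2g(j-1)+1\,\bigr].
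\]
We show by induction on $i+j$ that
\begin{equation}\label{eq:two}
T(i,j,u)\ge\rho(i,j-1)\qquad\text{if }i+u\le K-1.
\end{equation}
If $i=j=1$, the heap is $r+ud\le g-2d<\min S$ and the target $c$ is positive, so $T(1,1,u)=N$. In all other cases the heap is at least $g$. A Left move lowers $i$ by one and raises $u$ by at most one. If $j=1$, induction therefore gives $a=N$, and so $T(i,1,u)=N$. If $j\ge2$, it gives $a\ge\rho(i-1,j-1)$, which is trivial when $i=1$. Right's greedy move gives $b\ge\rho(i,j-2)$. Applying $f$ proves \eqref{eq:two}.

By \eqref{eq:two} and Lemma~\ref{lem:disks}(i),
\[
T(K-1,K-1,0)\ge\sigma(1)>N/2.
\]
For $i\ge K$, however, Lemma~\ref{lem:plan} applies to $K$ moves $g-d$ and $i-K$ moves $g$, and gives $T(i,i,0)\le\rho(i,i)=N/2$. Since $T(i,i,0)=\theta(2g(i-1)+r,\,r)$, we conclude that $\xi>2g(K-2)+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
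Lemma~\ref{lem:stable} shows that $2g$ is an eventual period, and that
\[
\xi\le g(n_1+\tb+1)\le g(\kappa+4K+3H+\tb+3)\le g(\kappa+4K+3\tb+4).
\]
If $d\ge2$, then $4K\le2g$, and this is the upper bound in \eqref{eq:main}. If $d=1$, then Theorem~\ref{thm:limit} gives $\xi\le gn_0\le g(\kappa+2K+H)$, which suffices because $2K\le\min\{4K,2g\}$.

The lower bound in \eqref{eq:main} is trivial if $\kappa=0$. Otherwise, \eqref{eq:multiples} and Lemma~\ref{lem:disks}(ii) show that the heaps $g(\kappa-1)$ and $g(\kappa+1)$ have different outcomes. The bounds on $\kappa$ are Lemma~\ref{lem:disks}(iii), and the bound for $|S|=2$ is Lemma~\ref{lem:two}.

The least eventual period divides $2g$, so it remains to exclude periods $\pi$ with $1\le\pi\le g$. Let $M$ be large and take $c=1$. At heap $2gM$, the indices are $(M+1,M)$ and the residues are $(1,2g)$. At heap $2gM-\pi$, the indices are $(M,M)$ and the residues are $(2g-\pi+1,2g-\pi)$. Neither pair is close, so
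\[
\theta(2gM,1)=\sigma(1)>\sigma(0)=\theta(2gM-\pi,1).
\]
Thus $\pi$ is not an eventual period.
\end{proof}

\begin{cor}[Sharpness]
Let $\Xi(g,\tb)$ be the maximum of $\xi(S,\tb)$ over all $S$ with $\max S=g$.
\begin{itemize}
\item[(i)] For each fixed $S$, we have $\xi(S,\tb)\sim g\kappa$ as $\tb\to\infty$.
\item[(ii)] For each fixed $\tb$, we have $\Xi(g,\tb)\sim2g^2$ as $g\to\infty$.
\item[(iii)] Uniformly for $g\ge4$ and $\tb\ge0$, we have $\Xi(g,\tb)=\Theta(g\,\tb^2+g^2)$.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}, using $S=\{g-1,g\}$, for which $K=g-1$, in the lower bounds of (ii) and (iii).
\end{proof}

\section{Discussion}

The period of BCS depends only on the largest move. The delay before it appears has two sources: the spreading of $\tb+1$ disks, and the time needed to complete a run of sacrifices. Our upper bound is essentially the sum of these delays, and our lower bound is their maximum. We have not determined the leading constant when $g$ and $\tb^2$ are of the same order. It would also be interesting to have an exact formula for the eventual outcomes when $d\ge2$, where Theorem~\ref{thm:limit} gives only an estimate.

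Two other directions lie outside our proofs. Lemma~\ref{lem:auction} uses every affordable bid, so the questions in \cite{LPR} about restricted bidding sets remain. And if the players have different largest moves, greedy play no longer leads to a symmetric race. One may ask whether the outcomes of such games are eventually periodic after a linear term has been subtracted.

\end{document}
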